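# The Price of Outgroup Independence in Distance-Based Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is outgroup independent if a sufficiently distant outgroup never changes the topology it finds for the ingroup. Ackerman, Brown and Loker proved that UPGMA has this property and that neighbour joining does not. We determine, up to constant factors, how accurate an algorithm with the property can be in the worst case.

Suppose that the distances among $n$ taxa are within $\varepsilon$ of those of a tree. Every deterministic outgroup-independent algorithm misresolves, on some metric input, a quartet whose central path has length $(n-3)\varepsilon$. This is tight within a factor of two. Consequently, the best deterministic approximation ratio for $\ell_\infty$ tree fitting under outgroup independence is $\Theta(n)$, whereas ratio 3 is known without it.

Randomization lowers the price exponentially. We give an algorithm that is outgroup independent for every outcome of its coins and has expected ratio $O(\log n)$, and we prove a matching lower bound.

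## 1 Introduction

We study what a phylogenetic algorithm must give up in order to be safe for outgroup rooting. To root a tree, one adds distant taxa and observes where they attach. This is meaningful only if the added taxa leave the original topology intact.

Ackerman, Brown and Loker [1] called this requirement *outgroup independence*. They established it for linkage-based algorithms and a class of bisecting algorithms, and showed that neighbour joining violates it. However, the algorithms in these two classes attach a distant taxon at the root of the ingroup, wherever it truly belongs. They can therefore return the wrong tree even on exact tree distances. This raises the question of how far the positive results of [1] extend to accurate algorithms.

We measure accuracy in two closely related ways. The first is the length of the longest quartet of the true tree that the output misses, relative to the largest error $\varepsilon$ in the distances. The second is how well the output topology can fit the data in the $\ell_\infty$ norm, relative to the best tree. The table gives the best worst-case guarantees on $n\ge4$ taxa. Its last two rows are our results.

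| Algorithms | Longest missed quartet, in units of $\varepsilon$ | Approximation ratio |
|---|---|---|
| Unrestricted [2] | at most 8 | at most 3 |
| Outgroup independent, deterministic | between $n-3$ and $2(n-3)$ | between $(n-5)/2$ and $4n-11$ |
| Outgroup independent, randomized (in expectation) | $\Theta(\log n)$ | $\Theta(\log n)$ |

The lower bounds apply to algorithms of any running time. They use only single-taxon outgroups and distances that satisfy the triangle inequality. The instances have very long pendant edges, since the algorithm may decide what counts as sufficiently distant. The upper bounds allow arbitrary distance functions and outgroups of any size.

The starting observation is that lengthening a pendant edge turns any taxon into an outgroup. An outgroup-independent algorithm can thus be forced to place taxa one at a time, without revising its decisions. Each new taxon can then lengthen an earlier mistake by $\varepsilon$. Our randomized algorithm stops this growth by resolving all ambiguous placements at a similar depth with one shared coin.

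## 2 Previous work

Holland et al. [9] observed the disruption of ingroups by outgroups in simulations. It was proved to occur for neighbour joining in [1], and for balanced minimum evolution by Cueto and Matsen [6]. These results concern particular methods. We know of no earlier accuracy lower bound that covers all outgroup-independent algorithms.

Accuracy under bounded error has been studied without regard to outgroups. Atteson [3] analysed neighbour joining in this model, and Agarwala et al. [2] gave an algorithm whose tree metric has $\ell_\infty$ error at most three times the optimum. We borrow from [2, 7, 8] the idea of converting distances to depths below a fixed taxon and comparing them with their single-linkage closure. Our deterministic algorithm uses the splits of Buneman [4]. Carmel et al. [5] fit trees to streamed distances, where the constraint is on memory and not on revising the tree.

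The closest work on irrevocable decisions concerns online metric embeddings. Indyk et al. [10] gave randomized embeddings into trees with distortion depending on the aspect ratio. Newman and Rabinovich [11] proved that deterministic embeddings into trees require exponential distortion. Their adversary repeatedly subdivides two crossing paths, and ours uses the same path-splitting step. Their bound is multiplicative, fixes the embedded distances, and uses points of a cycle. Here only the topology is fixed, and the adversary must keep the whole input within $\varepsilon$ of a single tree.

## 3 Preliminaries

A *data set* $(Z,d)$ is a finite set of taxa with a symmetric, non-negative function $d$ that vanishes on the diagonal. Taxa have linearly ordered names, which algorithms may use to break ties. We write $d(X,O)$ for the least distance between $X$ and $O$, and $\operatorname{diam}X$ for the greatest distance within $X$. The norm $\|\cdot\|$ is the maximum absolute value over pairs of taxa.

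A *topology* on $Z$ is an unrooted tree with leaf set $Z$ whose internal nodes have degree three. Its restriction to $X\subseteq Z$ is written $T|X$. Each edge determines a *split*, or bipartition, of $Z$. Two splits are *compatible* if a side of one is disjoint from a side of the other. Any family of pairwise compatible splits occurs in some topology [4].

A *tree metric* $t$ is the path-length distance of a topology with non-negative edge lengths. We regard its tree as a continuous space, and write $[x,y]$ for the path from $x$ to $y$. Seen from a taxon $r$, the paths to $x$ and $y$ diverge at depth
$$(x|y)_r=\tfrac12\big(t(r,x)+t(r,y)-t(x,y)\big).$$
These depths satisfy $(x|y)_r\ge\min\{(x|z)_r,(z|y)_r\}$.

A topology *displays* the quartet $ab|vw$ if its paths $[a,b]$ and $[v,w]$ are disjoint. The *length* of $ab|vw$ in $t$ is the distance between these paths in the tree of $t$. When it is positive, it equals
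$$\tfrac12\big(t(a,v)+t(b,w)-t(a,b)-t(v,w)\big).$$
If $T$ does not display $ab|vw$, then every tree metric $t'$ on $T$ satisfies
$$t'(a,v)+t'(b,w)-t'(a,b)-t'(v,w)\le0. \tag{1}$$

## 4 Outgroup independence and accuracy

An algorithm maps each data set to a topology, or to a distribution over topologies if it is randomized.

**Definition 1** (Outgroup independence). *An algorithm $\mathcal A$ is* outgroup independent *if, for all disjoint data sets $(X,d)$ and $(O,d')$, there is a number $c$ with the following property. Whenever $d^*$ extends $d$ and $d'$ and $d^*(X,O)\ge c$, the topology $\mathcal A(X\cup O,d^*)|X$ has the same distribution as $\mathcal A(X,d)$.*

For deterministic algorithms this is the definition of [1], where trees are compared after contracting nodes of degree two. By symmetry, it protects the topology of $O$ as well as that of $X$.

**Definition 2** (Accuracy). *Let $\Lambda(T,t)$ be the greatest length in $t$ of a quartet that $T$ does not display. Let $\operatorname{err}(T,d)$ be the minimum of $\|d-t'\|$ over tree metrics $t'$ on $T$, and let $\operatorname{opt}(d)=\min_T\operatorname{err}(T,d)$. An algorithm has* ratio $\alpha$ *on $n$ taxa if $\mathbb E\operatorname{err}(\mathcal A(Z,d),d)\le\alpha\operatorname{opt}(d)$ whenever $|Z|=n$.*

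The two measures are equivalent up to constants.

**Lemma 1.** *If $t$ is a tree metric with $\|d-t\|\le\varepsilon$, then*
$$\tfrac12\Lambda(T,t)-\varepsilon\le\operatorname{err}(T,d)\le2\Lambda(T,t)+\varepsilon .$$

*Proof.* By (1), every tree metric $t'$ on $T$ has $4\|t-t'\|\ge2\Lambda(T,t)$. This gives the first inequality.

For the second, root $T$ at a leaf $r$, placed at depth zero. Place every other node at the least value of $(x|y)_r$ over leaves $x,y$ below it, allowing $x=y$. These depths define a tree metric $t'$ on $T$ with $t'(r,x)=t(r,x)$.

Let $x,y\ne r$ be distinct leaves with lowest common ancestor $\nu$. The depth of $\nu$ equals $(x|w)_r$ for some leaf $w$ below $\nu$, so
$$t'(x,y)-t(x,y)=2\big((x|y)_r-(x|w)_r\big)\ge0.$$
If this is positive, it is twice the length of $xy|wr$. That quartet is not displayed, because both of its paths in $T$ contain $\nu$. Hence $\|t'-t\|\le2\Lambda(T,t)$. □

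Both of our algorithms recurse on distant groups. For $K\ge1$, a *$K$-separation* of $Z$ is a split $\{X,O\}$ with
$$d(X,O)>K\max\{\operatorname{diam}X,\operatorname{diam}O\}.$$
A data set has at most one. Indeed, for two different splits, some pair of taxa crosses only the first and some pair crosses only the second. If both splits were separations, each of these two distances would exceed the other.

## 5 A deterministic outgroup-independent algorithm

We first show that outgroup independence is compatible with correctness on tree metrics.

**Theorem 1.** *There is a deterministic outgroup-independent algorithm whose output $T$, on $n\ge4$ taxa, satisfies the following for every tree metric $t$ with $\|d-t\|\le\varepsilon$. It contains the split of every edge of $t$ longer than $2\varepsilon$, and $\Lambda(T,t)\le2(n-3)\varepsilon$.*

*Proof.* Call a split *clean* if
$$d(a,b)+d(v,w)<\min\{d(a,v)+d(b,w),\ d(a,w)+d(b,v)\}$$
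for all distinct $a,b$ on one side and distinct $v,w$ on the other. Clean splits are pairwise compatible, since two incompatible ones would impose contradictory inequalities on four taxa.

We recursively construct a topology $B(Z)$ that contains all clean splits of $Z$. If $Z$ has no 1-separation, choose any such topology by a fixed rule.

Otherwise, let $\{X,O\}$ be the 1-separation. For $x,x'\in X$ and $o,o'\in O$ we have $d(x,o)+d(x',o')>d(x,x')+d(o,o')$. So every clean split other than $\{X,O\}$ has a side that is a proper subset of $X$ or of $O$.

Let $\mathcal S$ be the family of such sides within $X$. By compatibility, any two of them are nested or disjoint. Each $S\in\mathcal S$ also gives a clean split $\{S,X\setminus S\}$ of $X$, and hence an edge of $B(X)$. If $|X|>1$, choose a maximal $S\in\mathcal S$ and subdivide its edge with an attachment node. If $|X|=1$, use its only taxon as the attachment node. Do the same in $B(O)$, and join the two attachment nodes.

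Every member of $\mathcal S$ lies within $S$ or within $X\setminus S$, so it is a side of an edge in the joined tree. The same holds in $O$. Thus $B(Z)$ contains all clean splits. Also $B(Z)|X=B(X)$ and $B(Z)|O=B(O)$, which gives outgroup independence.

An edge of $t$ longer than $2\varepsilon$ has a clean split, because the sums being compared differ by more than $4\varepsilon$ in $t$. Finally, the central path of a quartet has at most $n-3$ edges. If it is longer than $2(n-3)\varepsilon$, it contains such an edge, and the quartet is displayed. □

## 6 Randomized insertion has logarithmic error

This section gives a procedure, $\mathrm{Insert}$, that adds taxa to a tree in a prescribed order and never moves them. Section 7 turns it into an outgroup-independent algorithm.

In both sections, $t$ is any tree metric with $\|d-t\|\le\varepsilon$. The procedures know neither $t$ nor $\varepsilon$.

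### 6.1 The procedure

The input is a list $z_0,z_1,\dots,z_m$ of at most $n$ taxa. For distinct $x,y\ne z_0$, put
$$g(x,y)=\tfrac12\big(d(z_0,x)+d(z_0,y)-d(x,y)\big),\qquad g^*(x,y)=(x|y)_{z_0}.$$
Then $|g-g^*|\le3\varepsilon/2$. From now on, the taxa *earlier* than $z_i$ are $z_1,\dots,z_{i-1}$.

A *depth function* is a symmetric function $u$ with $u(x,x)=\infty$ and $u(x,y)\ge\min\{u(x,z),u(z,y)\}$. Let $u_i$ be the least depth function on $\{z_1,\dots,z_i\}$ that is at least $g$. Explicitly, $u_i(x,y)$ is the maximum, over chains from $x$ to $y$, of the least value of $g$ along the chain.

We estimate the noise by $\delta_i=\max(u_i-g)$, taken over distinct pairs, with $\delta_1=0$. This sequence is non-decreasing. Since $g^*+3\varepsilon/2$ gives a depth function above $g$, we have $\delta_i\le3\varepsilon$. Let $\Delta_i$ be $\delta_i$ rounded up to an integer power of two, or zero if $\delta_i=0$. Then $\Delta_i\le6\varepsilon$.

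For $i\ge2$, let $\beta(z_i)=\max_{1\le j<i}g(z_i,z_j)$. The *tag* of $z_i$ is
$$\big(\Delta_i,\ \lfloor\beta(z_i)/(2\Delta_i)\rfloor\big),$$
or $(0,0)$ if $\Delta_i=0$. Tags are ordered lexicographically. Each tag has one independent fair coin, which shows *left* or *right*.

**Definition 3** (Candidate). *A* candidate *of $z_i$ is an earlier taxon $y$ whose tag is at most that of $z_i$, and for which $g(z_i,y)\ge\beta(z_i)-\Delta_i$.*

Tags and candidates do not depend on the coins. We show below that candidates exist.

The procedure maintains a rooted binary tree, ordered from left to right. Its nodes carry labels that do not decrease towards the leaves, and leaves have label $\infty$. It starts with the single leaf $z_1$ and handles each later taxon $z$ as follows.

1. Let the *guide* $p$ of $z$ be its leftmost or rightmost candidate, according to the coin of the tag of $z$.
2. Let $\nu$ be the highest ancestor of $p$, possibly $p$ itself, whose label is at least $\beta(z)$.
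3. Put a new node with label $\beta(z)$ in the place of $\nu$, with left child $\nu$ and right child $z$.

The output topology is obtained by attaching $z_0$ above the top node. A list of one taxon is returned as it is.

Let $h(x,y)$ be the label of the lowest common ancestor of $x$ and $y$. This is a depth function. An insertion changes neither $h$ nor the order among earlier taxa, and for each earlier $y$,
$$
\begin{gathered}
h(z,y)=\min\{\beta(z),h(p,y)\},\\
y\text{ is left of }z\iff y\text{ is left of }p\ \text{ or }\ h(p,y)\ge\beta(z).
\end{gathered}\tag{2}
$$

### 6.2 Analysis

An *epoch* is a maximal run of indices with the same value $\Delta$ of $\Delta_i$. Fix an epoch, and consider only the taxa inserted by its end. Those from earlier epochs are *old*, and the others are *new*. Let $u=u_i$ for the last index $i$ of the epoch, so that $g\le u\le g+\Delta$.

**Lemma 2.** *Let $z\ne z_1$ be new.*

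*(a) Every earlier $y$ satisfies $\beta(z)\ge u(z,y)-\Delta$.*

*(b) Every candidate $y$ satisfies $u(z,y)\ge\beta(z)-\Delta$.*

*(c) An earlier $y$ with $u(z,y)\ge\beta(z)$ is a candidate if its tag is at most that of $z$.*

*(d) Some candidate $y$ satisfies $u(z,y)\ge\beta(z)$.*

*Proof.* Parts (a) to (c) follow from $g\le u\le g+\Delta$.

For (d), the definition of $\beta(z)$ gives an earlier $y$ with $u(z,y)\ge\beta(z)$. Take the earliest one. If $\Delta=0$ or $y$ is old, then (c) applies. Otherwise, some $y'$ earlier than $y$ has $u(y,y')\ge\beta(y)$. If $\beta(y)\ge\beta(z)$, then $u(z,y')\ge\beta(z)$, contrary to the choice of $y$. So $\beta(y)<\beta(z)$, and (c) applies again. □

The next lemma is the main step. Taxa that belong together may have been scattered over several subtrees. We show that each further level of depth halves the expected number of superfluous subtrees.

**Lemma 3.** *Suppose $\Delta>0$. Fix the coins of earlier epochs, and suppose that $h\ge g-H$ on pairs of old taxa, where $H\ge0$. For distinct taxa $x,x'$ and every integer $k\ge1$,*
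$$\Pr\big[h(x,x')<g(x,x')-H-2(k+1)\Delta\big]\le n2^{-k}.$$

*Proof.* Let $\theta_k$ be the largest multiple of $2\Delta$ that is at most $g(x,x')$. Put $\theta_j=\theta_k-2(k-j)\Delta$ for $0\le j\le k$, and $D=\theta_0-H$.

Call the classes of the equivalence relation $h\ge D$ *colours*. Each colour is the leaf set of a subtree, so the colours are ordered from left to right. By (2), a taxon $y$ with $\beta(y)\ge D$ has the colour of its guide.

Let $\xi_j$ be the coin of the tag $(\Delta,\theta_j/(2\Delta))$. Call a taxon *$j$-shallow* if its tag is smaller than this one. Equivalently, it is old or has $\beta<\theta_j$. Candidates of $j$-shallow taxa are $j$-shallow. Hence, by (2) and induction on insertion time, the order and the values of $h$ among $j$-shallow taxa are determined by the coins of tags smaller than that of $\xi_j$.

Define
$$F_j=\{y:\ y\text{ is }j\text{-shallow and }u(x,y)\ge\theta_j-\Delta\},$$
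and let $N_j$ be the number of colours that occur in $F_j$. The set $F_j$ does not depend on the coins.

*Step 1: every $y$ with $u(x,y)\ge\theta_j-\Delta$ has a colour that occurs in $F_j$.* If $y$ is $j$-shallow, then $y\in F_j$. Otherwise $\beta(y)\ge\theta_j\ge D$, so $y$ has the colour of its guide $p$. Lemma 2(b) gives $u(y,p)\ge\theta_j-\Delta$, and hence $u(x,p)\ge\theta_j-\Delta$. The claim follows by induction on insertion time.

In particular, $N_j\ge1$, the colours of $F_{j+1}$ all occur in $F_j$, and the colours of $x$ and $x'$ occur in $F_k$.

*Step 2: the coin puts all of $F_{j+1}$ on one side of its earliest member.* Let $j<k$, let $f$ be the earliest member of $F_{j+1}$, and put $\sigma=\theta_j+\Delta=\theta_{j+1}-\Delta$. Any other $y\in F_{j+1}$ has $u(y,f)\ge\sigma$.

If $y$ is old, then so is $f$. In that case $h(y,f)\ge\sigma-\Delta-H\ge D$, so they have the same colour.

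If $y$ is new, Lemma 2(a) gives $\beta(y)\ge\theta_j$. Since $y$ is $(j+1)$-shallow, it uses the coin $\xi_j$. It also has a candidate in $F_{j+1}$. When $\beta(y)\le\sigma$, the taxon $f$ is one, by Lemma 2(c). When $\beta(y)>\sigma$, Lemma 2(d) supplies one.

If $\xi_j$ shows left, each such new $y$ takes the leftmost colour among its candidates. By induction on insertion time, every colour of $F_{j+1}$ is then equal to, or left of, the colour of $f$. The mirror statement holds if $\xi_j$ shows right.

*Step 3: the same holds with a fixed member of $F_j$ in place of $f$.* Starting at $f$, move repeatedly to the earliest candidate until a $j$-shallow taxon $q$ is reached. Possibly $q=f$. This chain does not depend on the coins.

Every taxon on the chain other than $q$ is $(j+1)$-shallow but not $j$-shallow, so it uses $\xi_j$. Lemma 2(b) shows that $q\in F_j$. If $\xi_j$ shows left, each colour on the chain is equal to, or left of, the next. So every colour of $F_{j+1}$ is equal to, or left of, that of $q$. Again the mirror statement holds for right.

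*Step 4: halving.* Condition on all coins of tags smaller than that of $\xi_j$. This determines $N_j$ and the rank $a$ of the colour of $q$ among the colours of $F_j$. By Steps 1 and 3, one outcome of $\xi_j$ gives $N_{j+1}\le a$, and the other gives $N_{j+1}\le N_j-a+1$. Therefore
$$\mathbb E[N_{j+1}-1]\le\tfrac12\,\mathbb E[N_j-1].$$
Since $N_0\le n$, we obtain $\Pr[N_k>1]\le n2^{-k}$. When $N_k=1$, the taxa $x$ and $x'$ share a colour, so
$$h(x,x')\ge D\ge g(x,x')-H-2(k+1)\Delta. \qquad\square$$

**Theorem 2.** *Fix the input list and an integer $k\ge1$, and let $E=26(k+1)\varepsilon$. With probability at least $1-n^42^{-k}$, we have $|h-g^*|\le E$ on all distinct pairs. In that event, the output displays every quartet of length greater than $4E$ among the listed taxa.*

*Proof.* In the first epoch, $\Delta=0$ and $g$ agrees with a depth function. The guide $p$ of $z$ maximizes $g(z,\cdot)$, so $g(z,y)=\min\{g(z,p),g(p,y)\}$ for every other earlier $y$. By (2), $h=g$ in this epoch.

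Apply Lemma 3 to each later epoch in turn. There are at most $n$ epochs, each with at most $n^2$ pairs. Their values of $\Delta$ are distinct powers of two, so they sum to at most $12\varepsilon$. With the stated probability,
$$h\ge g-24(k+1)\varepsilon\ge g^*-E.$$

In the other direction, every guide satisfies $\beta(z)\le g(z,p)+6\varepsilon\le g^*(z,p)+8\varepsilon$. By (2) and induction, $h\le g^*+8\varepsilon$ always holds.

Finally, take $M$ large. Place $z_0$ at depth $-M$, each internal node at its label, and all other leaves at depth $M$. This gives a tree metric $t'$ on the output. With $\phi(x)=M-t(z_0,x)$, all distinct listed taxa satisfy
$$|t'(x,y)-t(x,y)-\phi(x)-\phi(y)|\le2E.$$
The terms in $\phi$ cancel in (1). Hence a quartet that is not displayed has length at most $4E$. □

## 7 A randomized outgroup-independent algorithm

Insertion alone does not suffice, because Definition 1 requires both sides of a separation to keep their topologies. We let each side build its own tree, in which one taxon stands for the other side.

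The procedure $\mathrm{Build}(Z,L)$ takes a set $Z$ and a list $L$ of further taxa, and returns a topology on $Z\cup L$. Each set $Z$ has its own independent family of coins.

1. If $Z$ has no 4-separation, return the result of $\mathrm{Insert}$ on the taxa of $Z$, in order of name, followed by $L$.
2. Otherwise, let $\{X,O\}$ be the 4-separation, with the first taxon of $Z$ in $X$. Let $x$ and $o$ be the first taxa of $X$ and $O$.
3. Run $\mathrm{Insert}$ on $(x,o,L)$. Let $L_O$ be the sublist of taxa $z\in L$ with $h(o,z)\ge d(x,o)/2$, and let $L_X$ be the rest of $L$.
4. Compute $\mathrm{Build}(X,(o,L_X))$ and $\mathrm{Build}(O,(x,L_O))$. Delete $o$ from the first tree and $x$ from the second, and join their former neighbours by an edge.

We call $X\cup L_X$ and $O\cup L_O$ the *sides* of the call. The algorithm is $\mathcal R(Z,d)=\mathrm{Build}(Z,\emptyset)$.

**Lemma 4.** *For every fixed outcome of the coins, $\mathcal R$ is outgroup independent. Any $c>4\max\{\operatorname{diam}X,\operatorname{diam}O\}$ suffices.*

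*Proof.* We claim that if $L'$ is a prefix of $L$, then $\mathrm{Build}(Z,L)$ restricts to $\mathrm{Build}(Z,L')$. In step 1 this holds because $\mathrm{Insert}$ treats a prefix in the same way whatever follows it. For the same reason, the lists produced in step 3 for $L'$ are prefixes of those produced for $L$. The claim follows by induction on $|Z|$.

If $\{X,O\}$ is a 4-separation of $Z$, we obtain
$$\mathrm{Build}(Z,\emptyset)|X=\mathrm{Build}(X,(o))|X=\mathrm{Build}(X,\emptyset),$$
and likewise for $O$. □

On $n$ taxa there are fewer than $2n$ calls. Each runs $\mathrm{Insert}$ once, on a list determined by the coins of the calls above it. So with probability at least $1-2n^52^{-k}$, the conclusion of Theorem 2 holds in every call. Assume this event, and put $R=6E$.

For a call with a separation, let $\ell=t(x,o)$, and let its *centre* $\kappa$ be the midpoint of $[x,o]$ in the tree of $t$. In that tree, all of $X$ lies within
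$$\rho=\tfrac14\ell+\tfrac54\varepsilon$$
of $x$, and all of $O$ lies within $\rho$ of $o$.

**Lemma 5.** *If $a$ and $w$ are on opposite sides of a call, then $[a,w]$ passes within $R$ of its centre.*

*Proof.* Let $a\in X\cup L_X$ and $w\in O\cup L_O$. Write $\pi(y)=(y|o)_x$ for the position of the point of $[x,o]$ nearest to $y$. Then
$$\pi(a)\le\ell/2+2E,\qquad\pi(w)\ge\ell/2-2E.$$
For taxa of $L$ this follows from step 3 and Theorem 2. For taxa of $Z$ it follows from $\rho\le\ell/2+2E$.

If $\pi(a)\ne\pi(w)$, then $[a,w]$ contains the segment between these positions, which comes within $2E$ of $\kappa$.

Otherwise, the common point $P$ is within $2E$ of $\kappa$, and its distance from $[a,w]$ is $(a|w)_x-\pi(a)$. We show that this is at most $4E$.

- If $a\in X$, then $(a|w)_x\le t(x,a)\le\ell/2+2E$, which suffices. The case $w\in O$ is symmetric, measuring from $o$.
- If $a,w\in L$, then $h(o,a)<d(x,o)/2\le h(o,w)$. As $h$ is a depth function, $h(a,w)<d(x,o)/2$. Again $(a|w)_x\le\ell/2+2E$. □

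The recursion can have depth $n-1$. It remains to show that its errors do not accumulate.

**Theorem 3.** *The algorithm $\mathcal R$ is outgroup independent for every outcome of its coins. For every fixed data set on $n\ge4$ taxa, every tree metric $t$ with $\|d-t\|\le\varepsilon$, and every integer $k\ge1$,*
$$\Pr\big[\Lambda(\mathcal R(Z,d),t)>3432(k+1)\varepsilon\big]\le2n^52^{-k}.$$
*In particular, $\mathbb E\,\Lambda(\mathcal R(Z,d),t)=O(\varepsilon\log n)$.*

*Proof.* The first claim is Lemma 4, and the last follows by summing the tail bound. Since $22R=3432(k+1)\varepsilon$, we must show that, in the event above, every quartet longer than $22R$ is displayed.

We follow such a quartet down the recursion, replacing taxa by their stand-ins. Its *ends* are the endpoints of its central path in the tree of $t$. We maintain that each end stays within $10R$ of its original position, so that the current quartet $ab|vw$ is longer than $2R$.

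A call without a separation displays the current quartet by Theorem 2. At any other call there are three cases.

- *All four taxa are on one side.* We pass to that side's call.
- *Two taxa are on each side.* If both pairs $\{a,b\}$ and $\{v,w\}$ were divided, Lemma 5 would bound the length by $2R$. So neither is divided, and the edge added in step 4 displays the quartet.
- *One taxon is alone on its side.* Say that $w\in O\cup L_O$; the other possibilities are symmetric. The joined tree displays $ab|vw$ if and only if the call for $X$ displays $ab|vo$. We replace $w$ by $o$ and pass to that call.

Consider a replacement. Let $Y$ be the union of the paths among $a,b,v$ in the tree of $t$. Let $\mu$ be the median of these three taxa, and let $\alpha(y)$ be the point of $Y$ nearest to $y$. The current ends are $\mu$ and $\alpha(w)\in[\mu,v]$. If $\alpha(o)=\alpha(w)$, they do not change.

Otherwise, we claim that $\alpha(w)$ and $\alpha(o)$ are both within $R$ of $\kappa$. Take any $y\in\{w,o\}$ with $\alpha(y)\ne\alpha(\kappa)$; there is at least one. Choose $e\in\{a,b,v\}$ with $\alpha(y)\in[\alpha(\kappa),e]$. The point of $[e,y]$ nearest to $\kappa$ is then $\alpha(y)$. By Lemma 5,
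$$t(\kappa,\alpha(\kappa))\le t(\kappa,\alpha(y))\le R,$$
which proves the claim. Since the current length exceeds $2R$, the point $\alpha(o)$ also lies on $[\mu,v]$ and differs from $\mu$. So the new ends are $\mu$ and $\alpha(o)$.

Thus an end moves only between two points that are both within $R$ of the current centre. Suppose that one end has moved at calls with centres $\kappa_1,\dots,\kappa_q$, in this order. If $q=1$, it has moved at most $2R$.

If $q\ge2$, then $t(\kappa_1,\kappa_2)\le2R$. Use the notation $x,\ell,\rho$ for the first of these calls, and say that we passed to its side $X$. The centres $\kappa_2,\dots,\kappa_q$ lie on paths between taxa of $X$, so they are within $\rho$ of $x$. Therefore
$$2\rho-\tfrac52\varepsilon=\ell/2=t(x,\kappa_1)\le\rho+2R.$$
This gives $\rho\le3R$, and so $t(\kappa_2,\kappa_q)\le6R$. The end is within $R+2R+6R+R=10R$ of its original position, as required. □

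## 8 Every outgroup-independent algorithm misses a long quartet

We now show that Theorems 1 and 3 can be improved only by constant factors.

**Theorem 4.** *Let $\mathcal A$ satisfy Definition 1 at least when $O$ is a single taxon and $d^*$ is a metric.*

1. *If $\mathcal A$ is deterministic, then for every $n\ge4$ there are a metric $d$ and a tree metric $t$ on a set $Z$ of $n$ taxa such that $\|d-t\|\le1$ and $\Lambda(\mathcal A(Z,d),t)\ge n-3$.*
2. *If $\mathcal A$ is randomized, then for all sufficiently large $n$ there are a metric $d$ and a tree metric $t$ on $n$ taxa such that $\|d-t\|\le1$ and, with probability at least $1-1/n$,*
$$\Lambda(\mathcal A(Z,d),t)\ge\lfloor\log_2n-2\log_2\log_2n\rfloor.$$

Rescaling the input gives the same statements for any error bound $\varepsilon>0$.

*Proof.* We present the taxa one at a time. On arrival, each taxon receives a length $L$ and a similarity $s$ to every earlier taxon. For distinct taxa we set
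$$d(x,y)=L_x+L_y-2s(x,y).$$

*The similarities.* First comes a taxon $r$. It is followed by one or more *ladders* of height $k$, each with $k+2$ taxa, and then by enough spare taxa to make $n$. Similarities are zero except within a ladder.

A ladder begins with two taxa of similarity zero, which form its *active pair*. In round $j=1,\dots,k$, a taxon $z_j$ arrives. One member $w_j$ of the active pair is then *retired*, and $z_j$ takes its place. We set
$$s(z_j,y)=j\ \text{ for both taxa }y\text{ active when }z_j\text{ arrives},\qquad s(z_j,w_i)=i\ \text{ for }i<j.$$
The distances presented up to and including $z_j$ will not depend on which taxon is retired in round $j$.

*The lengths.* Let $L_r=2n$. For each later taxon $z$, let $L_z=\max\{2n,c\}$, where $c$ is the number that Definition 1 gives for the data presented so far and the outgroup $\{z\}$. Since $0\le s\le n$, all distances from $z$ to earlier taxa are at least $L_z$. Also, for distinct $x,y,z$,
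$$d(x,y)+d(y,z)-d(x,z)\ge2L_y-4n\ge0.$$
So $d$ is a metric, and outgroup independence applies at every arrival.

*The true tree.* Whichever taxa are retired, $d$ is close to a tree metric. From a central point, draw one path for each ladder. Let $w_j$ branch off it at depth $j-\frac12$, and let the final active pair diverge at depth $k+\frac12$. Attach $r$ and the spare taxa at the centre, and put each taxon $y$ at depth $L_y$. The resulting tree metric is
$$t(x,y)=L_x+L_y-2s^*(x,y),$$
where $s^*$ is the depth of divergence.

A taxon $y$ that outlasts $w_j$ in its ladder has $s^*(w_j,y)=j-\frac12$. If $y$ was the partner of $w_j$ at the start of round $j$, then $s(w_j,y)=j-1$. Otherwise $s(w_j,y)=j$. The final pair has $s=k$ and $s^*=k+\frac12$, and all remaining pairs have $s=s^*=0$. Hence $\|d-t\|\le1$. Moreover, if $\{a,b\}$ is the final pair of a ladder, then $ab|w_1r$ has length $k$ in $t$.

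*The deterministic case.* By outgroup independence, the tree returned after each arrival restricts to the previous one. Say that a round *succeeds* if, after the retirement, the current tree does not display $ab|w_1r$, where $\{a,b\}$ is the new active pair.

In round 1, with initial pair $\{a,b\}$, the two possible retirements give the quartets $az_1|br$ and $bz_1|ar$. At most one is displayed, so some retirement succeeds.

Now suppose that round $j-1$ succeeded, leaving the active pair $\{a,b\}$. In the tree that includes $z_j$, the path $[a,b]$ meets $[w_1,r]$. Since $[a,b]\subseteq[a,z_j]\cup[z_j,b]$, one of these two paths meets $[w_1,r]$. So some retirement in round $j$ succeeds.

Use one ladder of height $k=n-3$, and always choose a successful retirement. The final tree misses a quartet of length $n-3$.

*The randomized case.* After each arrival, draw a tree from the distribution of $\mathcal A$ on the current data, conditioned on restricting to the tree drawn before. Outgroup independence makes this well defined. For each fixed sequence of retirements, it also shows by induction that every tree drawn has the distribution of $\mathcal A$ on the current data.

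Use $M=\lfloor(n-1)/(k+2)\rfloor$ ladders. Decide each retirement by a fresh fair coin, tossed after the tree containing $z_j$ has been drawn. By the argument above, whatever happened before a ladder began, all of its rounds succeed with probability at least $2^{-k}$. So the probability that the final tree misses no quartet of length $k$ is at most
$$(1-2^{-k})^M\le\exp(-M2^{-k}).$$
For $k=\lfloor\log_2n-2\log_2\log_2n\rfloor$, we have $M2^{-k}\ge(1-o(1))\log_2n$. The probability is then at most $1/n$ for large $n$. By averaging, the same bound holds for some fixed sequence of retirements, and this sequence determines $d$ and $t$. □

**Corollary 1.** *On $n\ge4$ taxa, the best ratio of a deterministic outgroup-independent algorithm lies between $(n-5)/2$ and $4n-11$. The best ratio of a randomized outgroup-independent algorithm is $\Theta(\log n)$.*

*Proof.* For the upper bounds, apply Theorems 1 and 3 with $\varepsilon=\operatorname{opt}(d)$, and then Lemma 1. For the lower bounds, the instances of Theorem 4 have $\operatorname{opt}(d)\le1$, while Lemma 1 gives $\operatorname{err}(T,d)\ge\Lambda(T,t)/2-1$. □

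In particular, no constant-factor approximation algorithm for $\ell_\infty$ tree fitting is outgroup independent, even if it is randomized. This includes the algorithm of [2], however it chooses its base taxon.

## 9 Conclusions

Outgroup independence is compatible with correctness on tree distances, but it forces an algorithm to amplify small errors in the worst case. The amplification is linear in the number of taxa for deterministic algorithms and logarithmic for randomized ones. Sensitivity to distant outgroups, which [1] established for neighbour joining, is therefore shared by every method with a constant $\ell_\infty$ approximation ratio.

Two questions remain. The exact deterministic quartet bound lies between $n-3$ and $2(n-3)$, and we have not determined it. Also, our hard instances contain many nested outgroups with rapidly growing distances. It would be useful to know the price of outgroup independence when the ratio of the diameter to the noise is bounded.

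## References

1. M. Ackerman, D. G. Brown, and D. Loker. Effects of rooting via out-groups on in-group topology in phylogeny. *International Journal of Bioinformatics Research and Applications*, 10(4/5), 2014.
2. R. Agarwala, V. Bafna, M. Farach, M. Paterson, and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM Journal on Computing*, 28(3):1073–1085, 1999.
3. K. Atteson. The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica*, 25:251–278, 1999.
4. P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, pages 387–395. Edinburgh University Press, 1971.
5. A. Carmel, D. Das, E. Kipouridis, and E. Pipis. Fitting tree metrics and ultrametrics in data streams. arXiv:2504.17776, 2025.
6. M. A. Cueto and F. A. Matsen. Polyhedral geometry of phylogenetic rogue taxa. *Bulletin of Mathematical Biology*, 73, 2011. arXiv:1001.5241.
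7. M. Farach, S. Kannan, and T. Warnow. A robust model for finding optimal evolutionary trees. *Algorithmica*, 13:155–179, 1995.
8. I. Gronau and S. Moran. Neighbor joining algorithms for inferring phylogenies via LCA distances. *Journal of Computational Biology*, 14(1):1–15, 2007.
9. B. R. Holland, D. Penny, and M. D. Hendy. Outgroup misplacement and phylogenetic inaccuracy under a molecular clock: a simulation study. *Systematic Biology*, 52(2):229–238, 2003.
10. P. Indyk, A. Magen, A. Sidiropoulos, and A. Zouzias. Online embeddings. In *APPROX-RANDOM*, 2010.
11. I. Newman and Y. Rabinovich. Online embedding of metrics. arXiv:2303.15945, 2023. Preliminary version in *SWAT*, 2020.
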